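\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\DeclarePairedDelimiter\abs{\lvert}{\rvert}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}
\DeclareMathOperator{\len}{length}
\DeclareMathOperator{\diam}{diam}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}

\title{Pointwise Finite-Sample Efficiency Bounds for Inference on Average
Treatment Effects Without Conditioning or Convexity}
\author{Claude}
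\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study confidence intervals (CIs) for the average treatment effect under
unconfoundedness when coverage is required unconditionally, over a model that
may restrict the outcome regression, the propensity score and the covariate
distribution jointly. We bound, in finite samples, how short such a CI can be at
a given distribution, and construct a CI that attains the bound up to constant
factors in the length and the sample size. No convexity or smoothness is needed.
We assume that likelihood ratios relative to the given distribution are bounded
or, under normal errors with known variance, that the design density ratios and
the standardized differences of regression functions are bounded. The bound
depends only on covariances of single-observation likelihood ratios. It is
attainable because of a general converse to the second moment method: under the
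same assumptions, that method gives the sample size needed to test a
distribution against an arbitrary set of alternatives, up to an explicit
constant. With a fixed design and normal errors with known variance, the
argument determines the smallest expected length at a given regression function
up to a factor that depends only on the confidence level, for every class that
is star-shaped about that function and any number of linear targets.
\end{abstract}

\clearpage

\section{Introduction}

A researcher who reports a confidence interval (CI) for an average treatment
effect (ATE) would like to know whether the maintained assumptions allow for a
much shorter one. The usual benchmark is the semiparametric bound of
\citet{hahn98}. It is informative when overlap is good and the nuisance
functions are smooth relative to the number of covariates. Otherwise it may be
infinite, or finite but far below what any valid CI can achieve.

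\citet{ak21} give a benchmark that applies in all of these cases. They condition
on the covariates and treatments, assume normal errors with known variance, and
let the outcome regression range over a convex class. The ATE is then a linear
functional in a convex Gaussian model, and the modulus of continuity of
\citet{donoho94} determines how short a valid CI can be at a smooth regression
function. Both conditioning and convexity have a cost. Conditioning makes any
knowledge of the propensity score useless. Convexity excludes assumptions such
as sparsity. The two are also linked: once the distribution of covariates and
treatments is unknown, the model for the data is generally not convex, even if
the class of regression functions is. \citet{ak21} note that for the
unconditional problem there are results on rates of convergence, but no sharp
finite-sample efficiency bound.

In this paper, we give such a bound, sharp up to constants. Fix a model $\cP$
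over which coverage is required, and a distribution $P_0\in\cP$ at which length
is evaluated. Let $k(P,\tilde P)$ be the covariance under $P_0$ of the
likelihood ratios of $P$ and $\tilde P$ for one observation. Let $\omega_n$ be
the supremum of the distances $r$ for which some prior $\pi$, supported on
distributions whose ATE differs from that of $P_0$ by more than $r$, satisfies
\begin{equation}\label{eq:intro}
  \iint \bigl(1+k(P,\tilde P)\bigr)^n\,d\pi(P)\,d\pi(\tilde P)<4/3 .
\end{equation}
A standard argument shows that every valid 95\% CI has length at least
$\omega_n$ with probability at least one half under $P_0$. Our main result is
the converse. If the likelihood ratios are bounded by $B$, there is a valid CI
whose length under $P_0$ is, with any prescribed probability, at most
$2\omega_m$, where $m$ is of order $n/B$. The same holds, with a different
constant, under normal errors with known variance when the design density ratios
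and standardized differences of regression functions are bounded. Nothing else
is assumed about $\cP$. We also show that, up to further constants, one CI
attains the bound at every point of a working model, provided that these
boundedness conditions hold throughout the working model and that it can be
estimated at the parametric rate.

The left-hand side of \eqref{eq:intro} is the second moment of a mixture
likelihood ratio. Showing that it is small is the standard way to prove that a
testing problem is hard \citep{is03}. A large second moment, on the other hand,
may come from samples that essentially never occur, so it need not indicate that
a test exists. We show that if the second moment is large for \emph{every} prior
on a set of alternatives, then a constant multiple of the sample size suffices
to test against the whole set. The test statistic is the square of a mixture
likelihood ratio, averaged over random subsamples. The key step is a bound on
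the mean of its reciprocal under each alternative, which uses no information
about the size or shape of the set.

The argument also removes convexity from the conditional theory. With a fixed
design and normal errors with known variance, it gives the smallest expected
diameter of a confidence set at a function $g$, up to a factor depending only on
the confidence level, for any class that is star-shaped about $g$ and any vector
of linear functionals. Here no boundedness is needed. For Gaussian testing
problems, we find that the second moment method loses at most a factor $\sqrt2$
in signal strength, and that this constant cannot be lowered.

Our bounds are pointwise, as are those of \citet{pratt61}, \citet{low97},
\citet{cl04} and \citet{ak18} for CIs that direct power at a given function:
coverage is uniform over $\cP$, while length is evaluated at $P_0$. We do not
claim that one CI attains them at all $P_0$ in an infinite-dimensional model,
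nor that they are easy to compute in every model. Unlike the bound of
\citet{ak21}, they are not exact.

Earlier work on the unconditional problem treats particular models.
\citet{robins09} give lower bounds on rates for H\"older classes.
\citet{zeng24} and \citet{tan26} determine the minimax rate with discrete
covariates. \citet{hw21} and \citet{mou22} give finite-sample analyses of
augmented weighting estimators. General finite-sample optimality results, such
as those of \citet{jn09}, rely on convexity. Without it, the best test is
characterized by the total variation distance to the convex hull of the $n$-fold
product measures \citep{lecam86}. This involves an integral over the whole
sample space, which \citet{emw15} approximate numerically in low-dimensional
models. Our result replaces it with the quadratic form in \eqref{eq:intro}.

We know of no earlier converse to the second moment method for arbitrary sets of
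alternatives, but several related results shaped ours. \citet{lyons92} and
\citet{bpp95} show that a second moment bound, optimized over measures, is sharp
for percolation on trees and for hitting probabilities of Markov chains. We take
from potential theory the use of an energy-minimizing prior, which also
resembles the bound of \citet{barankin49}. A gap of $\sqrt2$ between second
moment and true thresholds is familiar from multiplicative chaos
\citep{kahane85} and from specific spiked models \citep{banks18,pwb20}. Our key
inequality is close in spirit to the reverse hypercontractive inequality of
\citet{borell82}. It is also close to the comparison of noise with random
subsampling in \citet{sam20}, which \citet{hss21} apply to linear codes.

Section~\ref{sec:finite} sets up the model and states the finite-sample results.
Section~\ref{sec:practical} discusses implementation with a working model.
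Section~\ref{sec:asym} evaluates the bound under Lipschitz smoothness and gives
the result on the constant $\sqrt2$. Proofs are in the appendices.

\section{Setup and finite-sample results}\label{sec:finite}

This section defines the efficiency bound, shows how to attain it, and then
treats fixed designs.

\subsection{Setup}

We observe $n$ independent copies $W_1,\dots,W_n$ of $W=(X,D,Y)$, where $X$ is a
vector of covariates, $D\in\{0,1\}$ is a treatment and $Y$ is an outcome. An
element $P$ of the model $\cP$ specifies the distribution of $W$ and a
regression function $f_P(x,d)=E_P[Y\mid X=x,D=d]$. We call the distribution of
$(X,D)$ the design. Under unconfoundedness, the ATE is
\[
  \tau(P)=E_P[f_P(X,1)-f_P(X,0)] .
\]
Two elements of $\cP$ may give the same distribution of $W$, so $\tau$ need not
be point identified. We also write $P$ for the distribution of the sample. A CI
$\cC$, possibly randomized, is \emph{valid} if
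\begin{equation}\label{eq:coverage}
  \inf_{P\in\cP}P(\tau(P)\in\cC)\ge1-\alpha ,
\end{equation}
where $\alpha\in(0,1)$ is given.

Fix $P_0\in\cP$, with expectation $E_0$, regression function $f_0$ and
conditional outcome variance $\sigma^2(x,d)$. Let $\ell_P=dP/dP_0$ be the
likelihood ratio for one observation, and $q_P$ the likelihood ratio for
$(X,D)$. When $\sigma$ is positive and finite, let $\Delta_P=(f_P-f_0)/\sigma$.

\begin{assumption}\label{as:main}
One of the following holds, for some $B\ge1$.
\begin{enumerate}
\item[(a)] For all $P\in\cP$, $\ell_P$ exists and $\ell_P\le B$. In this case,
  let $\kappa=\lceil 2B+2\rceil$.
\item[(b)] For all $P\in\cP$, $Y$ is distributed $N(f_P(X,D),\sigma^2(X,D))$
  given $(X,D)$, $q_P$ exists, $q_P\le B$, and $\abs{\Delta_P}\le M$. In this
  case, let $\kappa=\lceil(Be^{6M^2}+3)^2\rceil$.
\end{enumerate}
\end{assumption}

With a binary outcome, (a) holds if the $q_P$ are uniformly bounded and the
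outcome probabilities under $P_0$ are bounded away from zero and one. The
assumption places no condition on the dimension of $X$ or on the overlap under
$P_0$.

\subsection{The efficiency bound}

Define the positive semidefinite kernel
\[
  k(P,\tilde P)=E_0[(\ell_P-1)(\ell_{\tilde P}-1)] .
\]
Then $1+k(P,\tilde P)=E_0[\ell_P\ell_{\tilde P}]\ge0$. With binary outcomes and
with normal errors, respectively, this equals
\[
  E_0\bigl[q_Pq_{\tilde P}\,(1+\Delta_P\Delta_{\tilde P})\bigr]
  \qquad\text{and}\qquad
  E_0\bigl[q_Pq_{\tilde P}\exp(\Delta_P\Delta_{\tilde P})\bigr].
\]
Throughout, a prior $\pi$ is finitely supported, with mass $\pi_j$ on $P_j$,
$j=1,\dots,J$. The \emph{energy} of a set $\cA\subseteq\cP$ is
\begin{equation}\label{eq:energy}
  \cE_n(\cA)=\inf_{\pi\text{ on }\cA}\;
  \sum_{j,l}\pi_j\pi_l\bigl(1+k(P_j,P_l)\bigr)^n ,
\end{equation}
with $\cE_n(\emptyset)=\infty$. For $r\ge0$, let
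\begin{gather*}
  \cA_r=\{P\in\cP\colon\abs{\tau(P)-\tau(P_0)}>r\},\qquad
  \cE_n(r)=\cE_n(\cA_r),\\
  \omega_n=\inf\{r\ge0\colon\cE_n(r)\ge4/3\}.
\end{gather*}
Finally, define the \emph{reach} of a CI as
$R(\cC)=\sup_{t\in\cC}\abs{t-\tau(P_0)}$. The length of $\cC$ is at most
$2R(\cC)$, and it is at least $R(\cC)$ whenever $\cC$ covers $\tau(P_0)$. The
energy determines the best possible distribution of the reach.

\begin{theorem}\label{th:main}
Suppose Assumption~\ref{as:main} holds.
\begin{enumerate}
\item[(i)] Every valid CI $\cC$ satisfies
\[
  P_0(R(\cC)>r)\ge\frac{(1-\alpha)^2}{\cE_n(r)}\qquad\text{for all }r\ge0 .
\]
\item[(ii)] There is a valid, nonrandomized CI $\cC^*$ such that
\[
  P_0(R(\cC^*)>r)\le\frac{5}{\alpha\,\cE_{\lfloor n/\kappa\rfloor}(r)}
  \qquad\text{for all }r\ge0 .
\]
\end{enumerate}
\end{theorem}

Part (i) is the classical second moment argument, and part (ii) is the new
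result. The CI $\cC^*$ depends on $P_0$ but not on $r$, so the theorem bounds
all moments and quantiles of the reach at once. For length, it gives the
following.

\begin{theorem}\label{th:length}
Suppose Assumption~\ref{as:main} holds.
\begin{enumerate}
\item[(i)] If $\alpha\le0.1$, every valid CI satisfies
  $P_0(\len(\cC)\ge\omega_n)\ge1/2$.
\item[(ii)] For every $\beta\in(0,1)$ and every integer $m\ge1$ with
  $n\ge\kappa\lceil4\log(5/(\alpha\beta))\rceil m$, we have
  $P_0(\len(\cC^*)\le2\omega_m)\ge1-\beta$.
\end{enumerate}
\end{theorem}

\begin{remark}[Relation to familiar bounds]
Suppose that the outcome is binary and that, for each design, the allowed
regression functions form a convex set. Merge the support points of a prior that
share the design and the sign of $\tau(P)-\tau(P_0)$, by averaging their
regression functions. The new prior is still on $\cA_r$, and by Jensen's
inequality the sum in \eqref{eq:energy} does not increase. If the design is
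known, two points therefore suffice, so that
\[
  \tfrac12(1+\delta_r^2)^n\le\cE_n(r)\le(1+\delta_r^2)^n,\qquad
  \delta_r^2=\inf_{P\in\cA_r}E_0\Delta_P^2 .
\]
The map $r\mapsto\delta_r$ inverts a population version of the modulus of
continuity. By the Cauchy--Schwarz inequality, $\delta_r^2\ge r^2/V$, where
$V=E_0[\sigma^2(X,1)/e(X)+\sigma^2(X,0)/(1-e(X))]$ and $e$ is the propensity
score. This $V$ is the bound of \citet{hahn98} without the term due to the
unknown covariate distribution. With an unknown design, a prior can spread over
many designs that the data cannot tell apart, and the energy accounts for this.
\end{remark}

\begin{remark}[The constant $\kappa$]
In case (a), $\kappa$ must grow linearly in $B$ for fixed $\alpha\le0.1$. Let
$\cP=\{P_0,P_1\}$ with $\tau(P_1)\ne\tau(P_0)$. Let $\ell_{P_1}$ equal $B$ on an
event of $P_0$-probability $1/(10Bn)$, and be constant elsewhere. The two sample
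distributions are within $0.1$ in total variation, so every valid CI has
$P_0(R(\cC)>0)\ge0.8$. On the other hand,
$\liminf_n\cE_{\lfloor n/\kappa\rfloor}(0)\ge\exp((B-1)^2/(10B\kappa))$. This
contradicts Theorem~\ref{th:main}(ii) if $B/\kappa$ is large.
\end{remark}

\begin{remark}[Comparing data sources]
Suppose a different observation scheme for the same model has kernel $\tilde k$,
and that $C\tilde k-k$ is positive semidefinite for an integer $C\ge1$. Then
$\tilde\omega_{Cn}\le\omega_n$, by Lemma~\ref{lem:energy}(iv). For example, let
$Y$ be binary, let (a) hold, and let each value of $(D,Y)$ have probability at
least $\eta$ given $X$ under $P_0$. Suppose $(D,Y)$ is misclassified according
to a known invertible $4\times4$ matrix $\Gamma$. Misclassification preserves
(a). The condition on the kernels holds with
$C=\lceil\norm{\Gamma^{-1}}^2/\eta\rceil$, because
$\sum_c v_c^2/p_c\le C\sum_c(\Gamma v)_c^2/(\Gamma p)_c$ for every vector $v$
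and every probability vector $p$ with entries at least $\eta$. Thus
misclassification costs only constant factors, whatever the model. This is not
apparent directly, since with continuous covariates there are no repeated
observations from which to reconstruct the correctly classified data.
\end{remark}

\subsection{Attaining the bound}\label{sec:attain}

The CI $\cC^*$ inverts tests of the hypotheses $P\in\cA_r$. To describe them,
let $\lambda=1/\kappa$, and for a prior $\pi$ define
\begin{equation}\label{eq:T}
  T_\pi=\sum_{j,l}\pi_j\pi_l\prod_{i=1}^n
  \bigl(1-\lambda+\lambda\,\ell_{P_j}(W_i)\ell_{P_l}(W_i)\bigr).
\end{equation}
Equivalently, draw a subsample $S$ that contains each observation independently
with probability $\lambda$, square the mixture likelihood ratio
$\sum_j\pi_j\prod_{i\in S}\ell_{P_j}(W_i)$, and average over $S$. Also let
\[
  U_\pi(P)=\sum_j\pi_j\bigl(1+\lambda k(P_j,P)\bigr)^n,\qquad
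  I_\pi=\sum_l\pi_lU_\pi(P_l).
\]

\begin{theorem}\label{th:test}
Suppose Assumption~\ref{as:main} holds.
\begin{enumerate}
\item[(i)] For every prior $\pi$ on $\cP$ and every $P\in\cP$,
\begin{equation}\label{eq:key}
  E_0T_\pi=I_\pi,\qquad E_P\Bigl[\frac1{T_\pi}\Bigr]\le\frac1{U_\pi(P)^2}.
\end{equation}
\item[(ii)] For every nonempty $\cA\subseteq\cP$, there is a prior $\pi$ on
$\cA$ such that the event $F=\{T_\pi\ge\alpha\inf_{P\in\cA}U_\pi(P)^2\}$
satisfies
\[
  \inf_{P\in\cA}P(F)\ge1-\alpha,\qquad
  P_0(F)\le\frac{5}{4\alpha\,\cE_{\lfloor n/\kappa\rfloor}(\cA)} .
\]
\end{enumerate}
\end{theorem}

In case (a), the theorem makes no use of the structure of $W$. It applies to any
problem of testing one distribution against a family with bounded likelihood
ratios.

To see why (i) implies (ii), suppose $\pi$ minimizes $I_\pi$ over priors on
$\cA$. The first-order condition is that $U_\pi(P)\ge I_\pi$ for all $P\in\cA$.
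By \eqref{eq:key}, $T_\pi$ is then at most of order $I_\pi$ under $P_0$, and at
least of order $I_\pi^2$ under every $P\in\cA$. To see why (i) holds, add the
observations one at a time. Each one contributes noise, which tends to push a
product below its mean. But the terms of \eqref{eq:T} form a positive
semidefinite matrix, and this makes the product $\ell_{P_j}\ell_{P_l}$
contribute an upward drift that controls the variance of the noise. The drift is
of order $\lambda$ and the variance of order $\lambda^2$, so the drift dominates
when $\lambda$ is small.

\subsection{Fixed designs without convexity}\label{sec:fixed}

Now consider the conditional model of \citet{ak21},
\[
  Y_i=f(x_i,d_i)+u_i,\qquad u_i\sim N(0,\sigma^2(x_i,d_i))\text{ independent},
  \qquad f\in\cF,
\]
with $(x_i,d_i)$ fixed and $\sigma>0$ known. The target is $Lf$, where $L$ is a
linear map into a normed space. It may be the conditional ATE, or a vector of
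subgroup effects under the maximum norm. A confidence set is valid if it covers
$Lf$ with probability at least $1-\alpha$ for all $f\in\cF$.\footnote{We
consider only sets whose diameter, reach and coverage indicators are
measurable.}

Fix $g\in\cF$, and suppose $\cF$ is star-shaped about $g$: if $f\in\cF$ and
$t\in[0,1]$, then $g+t(f-g)\in\cF$. For $g=0$, examples are sparse linear
models, and Lipschitz functions of an unknown small subset of the covariates.
Let $\theta_f\in\mathbb{R}^n$ have entries $(f-g)(x_i,d_i)/\sigma(x_i,d_i)$. For
$\Theta\subseteq\mathbb{R}^n$, define
\begin{equation}\label{eq:genergy}
  \cE(\Theta)=\inf_{\pi\text{ on }\Theta}\sum_{j,l}\pi_j\pi_l\exp(\theta_j'\theta_l).
\end{equation}
Let $\Theta_r=\{\theta_f\colon f\in\cF,\ \norm{Lf-Lg}>r\}$, and let
$\omega=\inf\{r\ge0\colon\cE(\Theta_r)\ge4/3\}$.

\begin{theorem}\label{th:fixed}
In this model, let $\cF$ be star-shaped about $g$, and let $\alpha\le0.1$. Then
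\[
  \frac\omega2\le\inf_{\cC\text{ valid}}E_g\diam(\cC)
  \le12\sqrt{\log(5/\alpha)}\;\omega .
\]
\end{theorem}

Suppose $\cF$ is convex and centrosymmetric, $g=0$ and $L$ is scalar.
Symmetrizing the prior and applying Jensen's inequality then gives
$\cE(\Theta_r)=\cosh(\inf_{\theta\in\Theta_r}\norm\theta^2)$. Hence $2\omega$ is
the modulus of continuity of \citet{donoho94}, evaluated at an absolute
constant, and the theorem recovers the bound in \citet[Theorem A.3]{ak21} up to
a constant factor.

\section{Practical implementation}\label{sec:practical}

The CI $\cC^*$ is built for one distribution $P_0$. In applications, one is more
likely to have a working model $\cG\subseteq\cP$, such as a parametric
specification. One then wants a CI that is short if the working model is
correct, and valid over $\cP$ if it is not. In this section we write
$\omega_n(P_0)$ to show the dependence of the bound on $P_0$.

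\subsection{Baseline implementation}

\begin{enumerate}
\item Fit the working model on the first $\lfloor n/2\rfloor$ observations,
  obtaining $\hat P\in\cG$. In the remaining steps, use $\hat P$ in place of
  $P_0$, and use $n'\le n/2$ of the other observations.
\item For $s=0,1,\dots$, let $r_s$ be the smallest $r\ge0$ with
  $\cE_{\lfloor n'/\kappa\rfloor}(r)\ge2^s$. Let $F_s$ be the event in
  Theorem~\ref{th:test}(ii) for $\cA_{r_s}$, and let $F_s=\emptyset$ if this set
  is empty.
\item Report $\tau(\hat P)\pm\sup\{r_{s+1}\colon F_s\text{ occurs}\}$, where
  $\sup\emptyset=0$.
\end{enumerate}

Steps 2 and 3 are the construction of $\cC^*$ at $\hat P$. Each event $F_s$ is a
specification test of the working model, aimed at those departures that would
move the ATE by more than $r_s$.

\begin{remark}[Computation]
Coverage does not require optimal priors. By \eqref{eq:key}, it holds for any
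sequence $0=r_0<r_1<\dots$ tending to infinity and any priors $\pi_s$, as long
as the threshold uses a lower bound $u_s\ge0$ on $U_{\pi_s}$ over $\cA_{r_s}$.
Minimizing $I_\pi$ is a convex quadratic problem in $\pi$, and the ratio
$I_{\pi_s}/(\alpha u_s^2)$ bounds the probability of $F_s$ under $\hat P$
without simulation. Finding a good $u_s$ may be hard when $\cP$ is large.
\end{remark}

\subsection{Efficiency over the working model}

Let $\chi^2(P,\tilde P)=E_{\tilde P}[(dP/d\tilde P-1)^2]$ for one observation.

\begin{theorem}\label{th:working}
Suppose Assumption~\ref{as:main} holds at every $P_0\in\cG$ with the same
$\kappa$. Suppose $\hat P$ takes countably many values and that, for some
$H\ge1$ and $\beta\in(0,1)$,
\begin{equation}\label{eq:pilot}
  P_0\bigl(\max\{\chi^2(\hat P,P_0),\chi^2(P_0,\hat P)\}>H/n\bigr)\le\beta/2
  \qquad\text{for all }P_0\in\cG .
\end{equation}
There is a constant $c>0$, depending only on $(\alpha,\beta,\kappa,H)$, with the
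following property. If $cn\ge1$, then for a suitable $n'$ the CI above is valid
over $\cP$ and
\[
  P_0\bigl(\len(\cC)\le4\,\omega_{\lfloor cn\rfloor}(P_0)\bigr)\ge1-\beta
  \qquad\text{for all }P_0\in\cG .
\]
\end{theorem}

Condition \eqref{eq:pilot} holds with $H$ independent of $n$ if $\cG$ is a
parametric family in which $\chi^2$ is at most a constant times the squared
distance between parameters, and $\hat P$ is based on a uniformly
$\sqrt n$-consistent estimator rounded to a fine grid. The working model has to
specify the covariate distribution as well.

\section{Asymptotic results}\label{sec:asym}

Section~\ref{sec:lip} evaluates the bound for Lipschitz regression functions.
Section~\ref{sec:sqrt2} finds the exact worst-case loss of the second moment
method in Gaussian models.

\subsection{The cost of conditioning under Lipschitz smoothness}\label{sec:lip}

Let $X\in[0,1]^p$ and $Y\in\{-1,1\}$. Under $P_0$, let $X$, $D$ and $Y$ be
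independent and uniform, so that the data come from a randomized experiment with
no effect. Let $\cP$ consist of all $P$ such that $1/2\le q_P\le3/2$ and each
$f_P(\cdot,d)$ takes values in $[-1,1]$ and is Lipschitz with constant one in
the maximum norm. The design need not be smooth. Assumption~\ref{as:main}(a)
holds with $B=3$.

\begin{theorem}\label{th:lip}
In this model, for $n\ge2$ and up to constants depending only on $p$, the bound
$\omega_n$ is of order $n^{-1/2}$ if $p\le3$, and of order $n^{-2/p}$ if
$p\ge5$. If $p=4$, it lies between multiples of $n^{-1/2}$ and
$n^{-1/2}\log n$.
\end{theorem}

The proof of Theorem 4.1 in \citet{ak21} shows that the conditional worst-case
bias of any linear estimator is at least of order $n^{-1/p}$. CIs that add this
bias are nearly efficient under conditional coverage. By
Theorems~\ref{th:length} and~\ref{th:lip}, their efficiency at $P_0$ among
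unconditionally valid CIs tends to zero as soon as $p\ge3$, even though the
propensity score is not assumed to be smooth.

The exponents are those familiar from goodness-of-fit testing in transportation
distance \citep{doba11}. The point of the example is the method. The upper bound
uses only one term of the energy, and requires neither constructing an estimator
nor bounding a variance away from $P_0$.

\subsection{The exact loss of the second moment method}\label{sec:sqrt2}

Let $\Theta_N$, $N\ge1$, be nonempty subsets of Euclidean spaces of any
dimensions, and suppose we observe $Y\sim N(\theta,I)$. Call the sequence
\emph{detectable} if there are tests of $\theta=0$ against $\theta\in\Theta_N$
whose size and maximal type II error both tend to zero.

\begin{theorem}\label{th:sqrt2}
If $(\Theta_N)$ is detectable, then $\cE(\Theta_N)\to\infty$. Conversely, if
$\cE(\Theta_N)\to\infty$, then $(c\,\Theta_N)$ is detectable for every
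$c>\sqrt2$. For each $c\in(0,\sqrt2)$, this converse fails for some sequence.
\end{theorem}

\appendix

\section{Finite-sample results: proofs and additional details}

\subsection{Properties of the energy}

\begin{lemma}\label{lem:energy}
\begin{enumerate}
\item[(i)] $\cE_n(r)$ is at least one, nondecreasing in $n$ and $r$, and
  right-continuous in $r$. In particular, $\cE_n(\omega_n)\ge4/3$ if
  $\omega_n<\infty$.
\item[(ii)] $\cE_{tm}(\cA)\ge\cE_m(\cA)^t$ for integers $t\ge1$.
\item[(iii)] If $m\le\lambda n$, then $I_\pi\ge\cE_m(\cA)$ for every prior $\pi$
  on $\cA$.
\item[(iv)] If $C\ge1$ is an integer and $C\tilde k-k$ is positive semidefinite,
  the energy based on $\tilde k$ satisfies $\tilde\cE_{Cn}(\cA)\ge\cE_n(\cA)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Entrywise products of positive semidefinite matrices are positive semidefinite,
so $\gamma_s=\sum_{j,l}\pi_j\pi_lk(P_j,P_l)^s\ge0$, with $\gamma_0=1$. The sum
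in \eqref{eq:energy} equals $\sum_s\binom ns\gamma_s$. This gives the lower
bound and monotonicity in $n$. The sets $\cA_r$ shrink as $r$ grows, and a
finitely supported prior on $\cA_r$ is also on $\cA_{r'}$ for some $r'>r$. This
gives the rest of (i). Part (ii) is Jensen's inequality. For (iii),
$I_\pi=\sum_s\binom ns\lambda^s\gamma_s$, and $\binom ns\lambda^s\ge\binom ms$
because $\lambda(n-i)\ge m-i$. For (iv), expanding $(k+(C\tilde k-k))^s$ gives
$\gamma_s\le C^s\tilde\gamma_s$, and $\binom nsC^s\le\binom{Cn}s$.
\end{proof}

The next lemma is the first-order condition for an energy-minimizing prior, in a
form that does not require a minimizer to exist.

\begin{lemma}\label{lem:equil}
Let $K$ be a symmetric kernel on a nonempty set $\cA$, with
$0\le K\le\bar K<\infty$. Let $U_\pi(P)=\sum_j\pi_jK(P_j,P)$ and
$I_\pi=\sum_l\pi_lU_\pi(P_l)$, and suppose $I_*=\inf_\pi I_\pi>0$. For every
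$\varepsilon>0$, there is a prior $\pi$ on $\cA$ such that
$u=\inf_{\cA}U_\pi>0$ and $I_\pi/u^2\le(1+\varepsilon)/I_*$.
\end{lemma}

\begin{proof}
For $\eta\in(0,1)$, take $\pi$ with $I_\pi\le I_*+\eta^2$. Mixing $\pi$ with a
point mass of weight $\eta$ at any $P\in\cA$ gives
\[
  I_*\le(1-\eta)^2I_*+\eta^2+2\eta U_\pi(P)+\eta^2\bar K .
\]
Hence $u\ge I_*-\eta(I_*+1+\bar K)/2$. Now take $\eta$ small.
\end{proof}

\subsection{Proof of Theorem~\ref{th:test}}

Fix $P_1,\dots,P_J\in\cP$. Let $\ell(W)\in\mathbb{R}^J$ be the vector of their
likelihood ratios, and let $\one$ be the vector of ones. Call a symmetric
$J\times J$ matrix $\nu$ \emph{admissible} if it is positive semidefinite and
its entries are nonnegative and sum to one. Write
$\langle v,w\rangle_\nu=v'\nu w$ and $\norm v_\nu^2=v'\nu v$. Then
$\norm\cdot_\nu$ is a seminorm, and
\begin{equation}\label{eq:seminorm}
  \norm\one_\nu=1,\qquad\norm v_\nu\le\max_j\abs{v_j}.
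\end{equation}

\begin{lemma}\label{lem:onestep}
Suppose Assumption~\ref{as:main} holds. Let $P\in\cP$, let $\nu$ be admissible,
and let $\mu=(1-\lambda)\one+\lambda E_P\ell(W)$. Then
\[
  E_P\left[\frac1{1-\lambda+\lambda\norm{\ell(W)}_\nu^2}\right]
  \le\frac1{\norm\mu_\nu^2}.
\]
\end{lemma}

\begin{proof}
The entries of $\mu$ are positive, so $\norm\mu_\nu>0$.

\emph{Case (a).} Let $t=\norm{\ell(W)}_\nu-1$. By \eqref{eq:seminorm},
$-1\le t\le B-1$. Since $\lambda\le1/(2B+2)$,
\[
  (1-2\lambda t)(1+2\lambda t+\lambda t^2)
  =1+\lambda t^2\bigl(1-2\lambda(t+2)\bigr)\ge1 .
\]
The second factor on the left equals $1-\lambda+\lambda\norm{\ell(W)}_\nu^2>0$.
So the expectation in the lemma is at most
\[
  1-2\lambda E_Pt\le(1+\lambda E_Pt)^{-2}\le\norm\mu_\nu^{-2}.
\]
The first inequality holds by convexity of $x\mapsto(1+x)^{-2}$ on
$(-1,\infty)$. The second holds because the triangle inequality gives
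$\norm\mu_\nu\le1-\lambda+\lambda E_P\norm{\ell(W)}_\nu=1+\lambda E_Pt$.

\emph{Case (b).} Let $h=\ell(W)-\one$, $V=E_P\norm h_\nu^2$ and $A=Be^{6M^2}$.
We first show that\footnote{The bound says that the normal tails cannot dominate
the second moment. \citet{jpw23} use a related property of Gaussian mixtures
with bounded means.}
\begin{equation}\label{eq:fourth}
  E_P\norm h_\nu^4\le A^2V .
\end{equation}
It suffices to prove this conditional on $(X,D)$, so condition on $(X,D)$ for
now. Let $Z=(Y-f_P)/\sigma$, which is standard normal under $P$. Let $H_s$ be
the Hermite polynomials, with $EH_s(Z)^2=s!$. Since
\[
  \ell_{P_j}=q_{P_j}e^{\Delta_{P_j}\Delta_P}
  \exp\bigl(\Delta_{P_j}Z-\Delta_{P_j}^2/2\bigr),
\]
we have $h=\sum_{s\ge0}a_sH_s(Z)/s!$. Here $a_s$ has entries
$q_{P_j}e^{\Delta_{P_j}\Delta_P}\Delta_{P_j}^s$, with one subtracted if $s=0$.
By \eqref{eq:seminorm}, $\norm{a_s}_\nu\le Be^{M^2}M^s$. By orthogonality,
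$E\norm h_\nu^2=\sum_s\norm{a_s}_\nu^2/s!$.

The hypercontractive inequality of \citet{nelson73} states that
$(E[(\sum_sc_sH_s(Z)/s!)^4])^{1/2}\le\sum_s3^sc_s^2/s!$ for real $c_s$. Apply it
to each coordinate of $\nu^{1/2}h$, and add up using Minkowski's inequality.
This gives $(E\norm h_\nu^4)^{1/2}\le\sum_s3^s\norm{a_s}_\nu^2/s!$. By the
Cauchy--Schwarz inequality,
\[
  E\norm h_\nu^4\le\sum_s\frac{\norm{a_s}_\nu^2}{s!}\cdot
  \sum_s\frac{9^s\norm{a_s}_\nu^2}{s!}
  \le B^2e^{11M^2}E\norm h_\nu^2 .
\]
This proves \eqref{eq:fourth}.

Now let $z=\norm{\ell(W)}_\nu^2-1=2\langle\one,h\rangle_\nu+\norm h_\nu^2$. Then
$z\ge-1$ and $\abs z\le2\norm h_\nu+\norm h_\nu^2$, so \eqref{eq:fourth} gives
$E_Pz^2\le(A+2)^2V$. Since $\lambda\le(A+3)^{-2}$, we have
$\lambda(A+2)^2\le(1-\lambda)^2$. Therefore
\begin{align*}
  E_P\frac1{1+\lambda z}
  &\le1-\lambda E_Pz+\frac{\lambda^2E_Pz^2}{1-\lambda}
  \le1-2\lambda\langle\one,E_Ph\rangle_\nu-\lambda^2V\\
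  &\le1-2\lambda\langle\one,E_Ph\rangle_\nu-\lambda^2\norm{E_Ph}_\nu^2
  =2-\norm\mu_\nu^2\le\norm\mu_\nu^{-2}.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:test}]
The identity $E_0T_\pi=I_\pi$ follows from independence. For the inequality, let
$\mu$ be as in Lemma~\ref{lem:onestep}, so that $\mu_j=1+\lambda k(P_j,P)$.
Write $G^i_{jl}=1-\lambda+\lambda\ell_{P_j}(W_i)\ell_{P_l}(W_i)$, and define
\[
  T^{(s)}=\sum_{j,l}\pi_j\pi_l(\mu_j\mu_l)^{n-s}\prod_{i\le s}G^i_{jl},
  \qquad s=0,\dots,n .
\]
Then $T^{(0)}=U_\pi(P)^2$ and $T^{(n)}=T_\pi$. Fix $s\ge1$ and condition on
$W_1,\dots,W_{s-1}$. The matrix with entries
\[
  \pi_j\pi_l(\mu_j\mu_l)^{n-s}\prod_{i<s}G^i_{jl}
\]
is an entrywise product of positive semidefinite matrices with nonnegative
entries, and its entries have a positive sum $b$. It therefore equals $b\nu$
with $\nu$ admissible, and
\[
  T^{(s)}=b\bigl(1-\lambda+\lambda\norm{\ell(W_s)}_\nu^2\bigr),\qquad
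  T^{(s-1)}=b\norm\mu_\nu^2 .
\]
By Lemma~\ref{lem:onestep}, $1/T^{(s)}$ is a supermartingale under $P$. This
proves (i).

For (ii), the kernel $K=(1+\lambda k)^n$ is nonnegative. It is bounded, since
$1+k\le B$ in case (a) and $1+k\le Be^{M^2}$ in case (b). Take $\pi$ and $u$
from Lemma~\ref{lem:equil} with $\varepsilon=1/4$. By (i) and Markov's
inequality, $P(T_\pi<\alpha u^2)\le\alpha$ for all $P\in\cA$, and
\[
  P_0(T_\pi\ge\alpha u^2)\le\frac{I_\pi}{\alpha u^2}\le\frac5{4\alpha I_*}.
\]
Finally, $I_*\ge\cE_{\lfloor n/\kappa\rfloor}(\cA)$ by
Lemma~\ref{lem:energy}(iii).
\end{proof}

\subsection{Proofs of Theorems~\ref{th:main} and~\ref{th:length}}

The following lemma combines tests for different $r$ into one confidence set.

\begin{lemma}\label{lem:invert}
Let $\rho\colon\cP\to[0,\infty)$. Let $\phi\colon[0,\infty)\to[1,\infty]$ be
nondecreasing, right-continuous, and bounded on $[0,\rho(P))$ for each
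$P\in\cP$. Suppose that for every $r\ge0$ there is an event $F(r)$ with
$P_0(F(r))\le5/(4\alpha\phi(r))$, and with $P(F(r))\ge1-\alpha$ whenever
$\rho(P)>r$. Then there is a statistic $R^*\in[0,\infty]$ with
$P(R^*\ge\rho(P))\ge1-\alpha$ for all $P\in\cP$, and
$P_0(R^*>r)\le5/(\alpha\phi(r))$ for all $r\ge0$.
\end{lemma}

\begin{proof}
For $s=0,1,\dots$, let $r_s=\inf\{r\ge0\colon\phi(r)\ge2^s\}$, so that $r_0=0$.
Let $F_s=F(r_s)$ if $r_s<\infty$, and $F_s=\emptyset$ otherwise. By
right-continuity, $P_0(F_s)\le5\cdot2^{-s}/(4\alpha)$. Set
$R^*=\sup\{r_{s+1}\colon F_s\text{ occurs}\}$, with $\sup\emptyset=0$.

If $\rho(P)>0$, the boundedness condition gives an $s$ with
$r_s<\rho(P)\le r_{s+1}$. Then $P(R^*\ge\rho(P))\ge P(F_s)\ge1-\alpha$. If
$R^*>r$, then $F_s$ occurs for some $s$ with $r_{s+1}>r$, and any such $s$ has
$2^{-s}<2/\phi(r)$. The sum of $2^{-s}$ over these $s$ is at most $4/\phi(r)$.
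\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $\pi$ be a prior, and let
$\Lambda=\sum_j\pi_j\prod_{i\le n}\ell_{P_j}(W_i)$. Then $E_0\Lambda^2$ is the
sum in \eqref{eq:energy}. If an event $F$, possibly depending on auxiliary
randomization, has $P_j(F)\ge1-\alpha$ for all $j$, then
\begin{equation}\label{eq:cs}
  (1-\alpha)^2\le(E_0[\Lambda\mathbb{I}_F])^2\le P_0(F)\,E_0\Lambda^2 .
\end{equation}
For a valid CI and a prior on $\cA_r$, this applies to $F=\{R(\cC)>r\}$, which
gives (i).

For (ii), apply Lemma~\ref{lem:invert} with $\rho(P)=\abs{\tau(P)-\tau(P_0)}$
and $\phi(r)=\cE_{\lfloor n/\kappa\rfloor}(r)$. Theorem~\ref{th:test}(ii)
provides the events, with $F(r)=\emptyset$ if $\cA_r$ is empty. The point mass
at $P$ shows that $\phi$ is bounded on $[0,\rho(P))$. Take
$\cC^*=[\tau(P_0)-R^*,\tau(P_0)+R^*]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:length}]
Let $0\le r<\omega_n$. Some prior on $\cA_r$ has $E_0\Lambda^2<4/3$. Its mixture
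is within $\frac12\sqrt{1/3}<0.29$ of $P_0$ in total variation. Hence
$P_0(R(\cC)>r)\ge0.71-\alpha$. Since $\cC$ covers $\tau(P_0)$ with probability
at least $1-\alpha$, we get $P_0(\len(\cC)>r)\ge0.71-2\alpha\ge1/2$. Letting $r$
increase to $\omega_n$ gives (i).

For (ii), we may assume $\omega_m<\infty$. Let
$t=\lceil4\log(5/(\alpha\beta))\rceil$. By Lemma~\ref{lem:energy},
\[
  \cE_{\lfloor n/\kappa\rfloor}(\omega_m)\ge\cE_{tm}(\omega_m)\ge(4/3)^t
  \ge e^{t/4}\ge5/(\alpha\beta).
\]
Now apply Theorem~\ref{th:main}(ii) with $r=\omega_m$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:fixed}}

After subtracting $g$ and dividing by $\sigma$, we observe $Y\sim N(\theta,I)$
with $\theta=\theta_f$. Write $P_\theta$ for this distribution. The next lemma
is the Gaussian version of Theorem~\ref{th:test}.

\begin{lemma}\label{lem:gauss}
Let $a>0$ and $\lambda=1/(2+2a)$. For every nonempty
$\Theta\subseteq\mathbb{R}^n$, there is an event $F$ with
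\[
  \inf_{\theta\in\Theta}P_\theta(F)\ge1-\alpha,\qquad
  P_0(F)\le\frac5{4\alpha^{1/a}\,\cE(\sqrt\lambda\,\Theta)} .
\]
\end{lemma}

\begin{proof}
For a prior $\pi$, define $U_\pi$ and $I_\pi$ as in Lemma~\ref{lem:equil}, with
$K(\theta,\tilde\theta)=\exp(\lambda\theta'\tilde\theta)$. Let
\[
  T=\sum_{j,l}\pi_j\pi_l\exp\Bigl(\lambda(\theta_j+\theta_l)'Y
  -\tfrac12\lambda^2\norm{\theta_j+\theta_l}^2+\lambda\theta_j'\theta_l\Bigr).
\]
Then $E_0T=I_\pi$. We claim that $E_\theta T^{-a}\le U_\pi(\theta)^{-2a}$ for
all $\theta$. Write $Y=\theta+Z_1$, where $(Z_s)$ is a standard Brownian motion
in $\mathbb{R}^n$. With $w_j=\pi_j\exp(\lambda\theta_j'\theta)$, let
\[
  T_s=\sum_{j,l}w_jw_l\exp\Bigl(\lambda(\theta_j+\theta_l)'Z_s
  -\tfrac s2\lambda^2\norm{\theta_j+\theta_l}^2+s\lambda\theta_j'\theta_l\Bigr).
\]
Then $T_0=U_\pi(\theta)^2$ and $T_1=T$. The summands have the form
$b_jb_l\exp(s(\lambda-\lambda^2)\theta_j'\theta_l)$ with $b_j\ge0$, so after
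division by $T_s$ they form an admissible matrix $\nu$. By It\^o's formula,
\[
  \frac{dT_s}{T_s}=2\lambda\,\bar\theta'dZ_s+\lambda v\,ds,\qquad
  \bar\theta=\sum_{j,l}\nu_{jl}\theta_j,\quad
  v=\sum_{j,l}\nu_{jl}\theta_j'\theta_l .
\]
The Cauchy--Schwarz inequality for $\langle\cdot,\cdot\rangle_\nu$, applied to
$\one$ and to each coordinate of $(\theta_j)_{j\le J}$, gives
$\norm{\bar\theta}^2\le v$. The drift of $T_s^{-a}$ is therefore
\[
  -a\lambda T_s^{-a}\bigl(v-2(1+a)\lambda\norm{\bar\theta}^2\bigr)
  =-a\lambda T_s^{-a}\bigl(v-\norm{\bar\theta}^2\bigr)\le0 .
\]
A nonnegative local supermartingale is a supermartingale, which proves the
claim.

If $\Theta$ is bounded, take $\pi$ and $u$ from Lemma~\ref{lem:equil} with
$\varepsilon=1/8$. By Markov's inequality, the event $\{T\ge\alpha^{1/a}u^2\}$
has the required properties, with $9/8$ in place of $5/4$. In general, choose
$b$ with $P_0(\norm Y>b)\le1/(8\cE(\sqrt\lambda\,\Theta))$. Then choose $b'$ so
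large that $P_\theta(\norm Y>b)\ge1-\alpha$ whenever $\norm\theta>b'$, and that
$\Theta\cap\{\norm\theta\le b'\}$ is nonempty. Let $F$ be the union of
$\{\norm Y>b\}$ and the event for this bounded subset. Passing to a subset can
only increase the energy, so the bound follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:fixed}]
The sum in \eqref{eq:genergy} is the second moment of the mixture likelihood
ratio. So the proof of Theorem~\ref{th:length}(i) gives
$P_g(\diam(\cC)\ge\omega)\ge1/2$, and the lower bound follows.

For the upper bound, assume $\omega<\infty$. As in Lemma~\ref{lem:energy},
$\cE(\Theta_r)$ is at least one, nondecreasing and right-continuous in $r$.
Since $\cF$ is star-shaped, $\Theta_{tr}/t\subseteq\Theta_r$ for $t\ge1$.
Together with Jensen's inequality, this gives
\[
  \cE(\Theta_r/2)\ge\cE(\Theta_{r/2}),\qquad
  \cE(\Theta_{tr})\ge\cE(\Theta_r)^{t^2}\quad(t\ge1).
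\]
By the first inequality and Lemma~\ref{lem:gauss} with $a=1$,
Lemma~\ref{lem:invert} applies with $\rho(f)=\norm{Lf-Lg}$ and
$\phi(r)=\cE(\Theta_{r/2})$. The closed ball of radius $R^*$ around $Lg$ is a
valid confidence set. Let $t_0=2\sqrt{\log(5/\alpha)}\ge2$. By the second
inequality, for $t\ge t_0$,
\[
  P_g(R^*>2t\omega)\le(5/\alpha)(3/4)^{t^2}\le e^{-(t^2-t_0^2)/4}
  \le e^{-t_0(t-t_0)/2}.
\]
Hence $E_gR^*\le2\omega(t_0+2/t_0)\le3t_0\omega$. The diameter is at most
$2R^*$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:working}}

Let $t=\lceil4\log(30/(\alpha\beta^2))\rceil$, $c=1/(64H\kappa^2t)$ and
$m=\lfloor cn\rfloor$. Set $N=16\kappa m$ and $n'=\kappa tN$, so that
$m\le N\le n'\le n/(4H)$. Conditional on the first half of the sample, the CI is
$\cC^*$ at $G=\hat P$, computed from $n'$ independent observations. It is
therefore valid over $\cP$.

Fix $P_0\in\cG$, and condition on a value $G$ for which both divergences in
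\eqref{eq:pilot} are at most $H/n$. Since $(1+H/n)^{n'}\le e^{1/4}<4/3$, the
Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:contig}
  G(F)^2\le\tfrac43P_0(F),\qquad P_0(F)^2\le\tfrac43G(F)
\end{equation}
for all events $F$ based on at most $n'$ observations.

Let $w=\omega_m(P_0)$, which we may take to be finite. We show that
$\omega_N(G)\le2w$. The point mass at $G$ has energy less than $4/3$ at $P_0$
with $m$ observations, so $\abs{\tau(G)-\tau(P_0)}\le w$. Hence the set
$\cA'=\{P\colon\abs{\tau(P)-\tau(G)}>2w\}$ is contained in $\cA_w$. If $\cA'$ is
empty, there is nothing to show. Otherwise, apply Theorem~\ref{th:test}(ii) to
$\cA_w$ at $P_0$, with $N$ observations and $1/2$ in place of $\alpha$. We
obtain an event $F$ with $P(F)\ge1/2$ on $\cA'$ and
$P_0(F)\le\frac52(3/4)^{16}$. By \eqref{eq:contig}, $G(F)\le3/16$. By
\eqref{eq:cs} with $G$ in place of $P_0$, the energy of $\cA'$ at $G$ with $N$
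observations is at least $1/(4G(F))\ge4/3$. Thus $\omega_N(G)\le2w$.

By Theorem~\ref{th:length}(ii) at $G$, the length exceeds $2\omega_N(G)$ with
$G$-probability at most $\beta^2/6$. By \eqref{eq:contig}, this event has
$P_0$-probability at most $\beta/2$. Adding the probability in \eqref{eq:pilot}
completes the proof.\qed

\section{Proofs for asymptotic results}

\subsection{Proof of Theorem~\ref{th:lip}}

\emph{Upper bound.} Let $r<\omega_n$, and take a prior on $\cA_r$ for which the
sum in \eqref{eq:energy} is less than $4/3$. Let $h_P=\ell_P-1\in L^2(P_0)$. In
the notation of the proof of Lemma~\ref{lem:energy},
$\binom n2\gamma_2\le1/3$, so $\gamma_2\le4/n^2$. Now $\gamma_2$ is the squared
Hilbert--Schmidt norm of the operator $\sum_j\pi_jh_{P_j}\otimes h_{P_j}$.
Hence, for every orthogonal projection $\Pi$ of rank $N$,
\begin{equation}\label{eq:proj}
  \sum_j\pi_j\norm{\Pi h_{P_j}}^2\le\sqrt{N\gamma_2}\le2\sqrt N/n .
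\end{equation}

Fix $P\in\cP$. Let $v(x)=(q_P(x,1)-q_P(x,0))/2$ and
$\varphi(x)=f_P(x,1)+f_P(x,0)$. The density of $X$ is $(q_P(x,1)+q_P(x,0))/2$,
so
\[
  \tau(P)=2E_0[(2D-1)Yh_P]-\int v\varphi\,dx .
\]
The first term has absolute value $2\norm{\Pi_*h_P}$, where $\Pi_*$ projects
onto the span of $(2D-1)Y$. For the second, let $v_s$ and $\varphi_s$ be the
averages of $v$ and $\varphi$ over dyadic cubes of side $2^{-s}$. Since
$v(X)=E_0[(2D-1)h_P\mid X]$, we have $\norm{v_s}_{L^2}=\norm{\Pi_sh_P}$. Here
$\Pi_s$ has rank $2^{sp}$, and projects onto the functions $(2D-1)\psi(X)$ with
$\psi$ constant on these cubes. For any integer $S\ge0$,
\[
  \int v\varphi=\int v_0\varphi_0
  +\sum_{s=1}^S\int v_s(\varphi_s-\varphi_{s-1})+\int v(\varphi-\varphi_S).
\]
We have $\abs{\varphi_0}\le2$, $\abs{\varphi_s-\varphi_{s-1}}\le4\cdot2^{-s}$,
$\abs{\varphi-\varphi_S}\le2\cdot2^{-S}$ and $\abs v\le1/2$. Therefore
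\[
  \abs{\tau(P)}\le2\norm{\Pi_*h_P}+4\sum_{s=0}^S2^{-s}\norm{\Pi_sh_P}+2^{-S}.
\]
Since $\tau(P_0)=0$, averaging over the prior and using \eqref{eq:proj} gives
\[
  r\le\frac{6\sqrt2}{\sqrt n}\sum_{s=0}^S2^{s(p/4-1)}+2^{-S}.
\]
Take $S=\lceil(2/p)\log_2n\rceil$. The right-hand side is of order $n^{-1/2}$ if
$p\le3$, $n^{-1/2}\log n$ if $p=4$, and $n^{-2/p}$ if $p\ge5$.

\emph{Lower bound.} First take $q_P=1$, $f_P(\cdot,0)=0$ and
$f_P(\cdot,1)=1/(2\sqrt n)$. The point mass at $P$ has energy at most
$e^{1/8}<4/3$, so $\omega_n\ge1/(2\sqrt n)$.

Next, let $b=\lceil(2n^2)^{1/p}\rceil$, and divide $[0,1]^p$ into $b^p$ cubes of
side $1/b$. For a vector $\xi$ of signs, one for each cube, let
$\Psi_\xi(x)=\xi_c\prod_{i=1}^p\sin(2\pi bx_i)$ on cube $c$. This function
vanishes on the cube boundaries, integrates to zero, is bounded by one, and is
Lipschitz with constant $2\pi pb$. Define $P_\xi\in\cP$ by
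\[
  q(x,1)=1,\quad q(x,0)=1+\tfrac12\Psi_\xi(x),\quad
  f(x,1)=\frac{\Psi_\xi(x)}{2\pi pb},\quad f(x,0)=0 .
\]
Then $\tau(P_\xi)=2^{-p}/(8\pi pb)$. Also,
$k(P_\xi,P_{\tilde\xi})=\zeta\,\xi'\tilde\xi/b^p$ for some $\zeta\in(0,1)$ that
does not depend on the signs. Under the uniform prior on $\xi$, the sum in
\eqref{eq:energy} is at most
\[
  E\exp(n\zeta\,\xi'\tilde\xi/b^p)\le\exp(n^2/(2b^p))\le e^{1/4}<4/3 .
\]
Hence $\omega_n\ge2^{-p}/(8\pi pb)$, which is of order $n^{-2/p}$.\qed

\subsection{Proof of Theorem~\ref{th:sqrt2}}

The first claim follows from \eqref{eq:cs}. For the second, apply
Lemma~\ref{lem:gauss} to $c\,\Theta_N$ with $a=c^2/2-1>0$, so that
$\sqrt\lambda\,c=1$. With $\alpha=(2\cE(\Theta_N))^{-a/2}$, both error
probabilities tend to zero.

For the last claim, let $0<c<\sqrt2$, and choose $\eta>0$ with
$\zeta=c^2(1+\eta)/2<1$. Let $\Theta_N$ consist of the $N$ coordinate vectors of
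$\mathbb{R}^N$, each multiplied by $b=\sqrt{(1+\eta)\log N}$. Keeping only the
diagonal terms in \eqref{eq:genergy} gives
$\cE(\Theta_N)\ge e^{b^2}/N=N^\eta\to\infty$.

The uniform prior on $c\,\Theta_N$ has likelihood ratio
$\Lambda=N^{-1}\sum_j\exp(cbY_j-c^2b^2/2)$. The inequality of \citet{vbe65}
states that $E\abs{\sum_jV_j}^{1+t}\le2\sum_jE\abs{V_j}^{1+t}$ for independent
$V_j$ with mean zero and $t\in[0,1]$. It gives
\[
  E_0\abs{\Lambda-1}^{1+t}\le4N^{-t}\exp\bigl(t(1+t)c^2b^2/2\bigr)
  =4N^{-t(1-(1+t)\zeta)} .
\]
For small $t>0$, this tends to zero. So the total variation distance between the
mixture and $P_0$ tends to zero, and $(c\,\Theta_N)$ is not detectable.\qed

\begin{thebibliography}{99}

\bibitem[Armstrong and Koles\'ar(2018)]{ak18}
Armstrong, T.~B. and M.~Koles\'ar (2018). Optimal inference in a class of
regression models. \emph{Econometrica} 86, 655--683.

\bibitem[Armstrong and Koles\'ar(2021)]{ak21}
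Armstrong, T.~B. and M.~Koles\'ar (2021). Finite-sample optimal estimation and
inference on average treatment effects under unconfoundedness.
\emph{Econometrica} 89, 1141--1177. arXiv:1712.04594.

\bibitem[Banks et~al.(2018)]{banks18}
Banks, J., C.~Moore, R.~Vershynin, N.~Verzelen and J.~Xu (2018).
Information-theoretic bounds and phase transitions in clustering, sparse PCA,
and submatrix localization. \emph{IEEE Transactions on Information Theory} 64,
4872--4894.

\bibitem[Barankin(1949)]{barankin49}
Barankin, E.~W. (1949). Locally best unbiased estimates. \emph{Annals of
Mathematical Statistics} 20, 477--501.

\bibitem[Benjamini et~al.(1995)]{bpp95}
Benjamini, I., R.~Pemantle and Y.~Peres (1995). Martin capacity for Markov
chains. \emph{Annals of Probability} 23, 1332--1346.

\bibitem[Borell(1982)]{borell82}
Borell, C. (1982). Positivity improving operators and hypercontractivity.
\emph{Mathematische Zeitschrift} 180, 225--234.

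\bibitem[Cai and Low(2004)]{cl04}
Cai, T.~T. and M.~G. Low (2004). An adaptation theory for nonparametric
confidence intervals. \emph{Annals of Statistics} 32, 1805--1840.

\bibitem[Do~Ba et~al.(2011)]{doba11}
Do~Ba, K., H.~L. Nguyen, H.~N. Nguyen and R.~Rubinfeld (2011). Sublinear time
algorithms for earth mover's distance. \emph{Theory of Computing Systems} 48,
428--442.

\bibitem[Donoho(1994)]{donoho94}
Donoho, D.~L. (1994). Statistical estimation and optimal recovery. \emph{Annals
of Statistics} 22, 238--270.

\bibitem[Elliott et~al.(2015)]{emw15}
Elliott, G., U.~K. M\"uller and M.~W. Watson (2015). Nearly optimal tests when a
nuisance parameter is present under the null hypothesis. \emph{Econometrica} 83,
771--811.

\bibitem[Hahn(1998)]{hahn98}
Hahn, J. (1998). On the role of the propensity score in efficient semiparametric
estimation of average treatment effects. \emph{Econometrica} 66, 315--331.

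\bibitem[H\k{a}z{\l}a et~al.(2021)]{hss21}
H\k{a}z{\l}a, J., A.~Samorodnitsky and O.~Sberlo (2021). On codes decoding a
constant fraction of errors on the BSC. \emph{Proceedings of the 53rd ACM
Symposium on Theory of Computing}.

\bibitem[Hirshberg and Wager(2021)]{hw21}
Hirshberg, D.~A. and S.~Wager (2021). Augmented minimax linear estimation.
\emph{Annals of Statistics} 49, 3206--3227.

\bibitem[Ingster and Suslina(2003)]{is03}
Ingster, Yu.~I. and I.~A. Suslina (2003). \emph{Nonparametric Goodness-of-Fit
Testing Under Gaussian Models}. Springer.

\bibitem[Jia et~al.(2023)]{jpw23}
Jia, Z., Y.~Polyanskiy and Y.~Wu (2023). Entropic characterization of optimal
rates for learning Gaussian mixtures. \emph{Proceedings of the 36th Conference
on Learning Theory}.

\bibitem[Juditsky and Nemirovski(2009)]{jn09}
Juditsky, A.~B. and A.~S. Nemirovski (2009). Nonparametric estimation by convex
programming. \emph{Annals of Statistics} 37, 2278--2300.

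\bibitem[Kahane(1985)]{kahane85}
Kahane, J.-P. (1985). Sur le chaos multiplicatif. \emph{Annales des Sciences
Math\'ematiques du Qu\'ebec} 9, 105--150.

\bibitem[Le~Cam(1986)]{lecam86}
Le~Cam, L. (1986). \emph{Asymptotic Methods in Statistical Decision Theory}.
Springer.

\bibitem[Low(1997)]{low97}
Low, M.~G. (1997). On nonparametric confidence intervals. \emph{Annals of
Statistics} 25, 2547--2554.

\bibitem[Lyons(1992)]{lyons92}
Lyons, R. (1992). Random walks, capacity and percolation on trees. \emph{Annals
of Probability} 20, 2043--2088.

\bibitem[Mou et~al.(2022)]{mou22}
Mou, W., M.~J. Wainwright and P.~L. Bartlett (2022). Off-policy estimation of
linear functionals: Non-asymptotic theory for semi-parametric efficiency.
arXiv:2209.13075.

\bibitem[Nelson(1973)]{nelson73}
Nelson, E. (1973). The free Markoff field. \emph{Journal of Functional Analysis}
12, 211--227.

\bibitem[Perry et~al.(2020)]{pwb20}
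Perry, A., A.~S. Wein and A.~S. Bandeira (2020). Statistical limits of spiked
tensor models. \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et
Statistiques} 56, 230--264.

\bibitem[Pratt(1961)]{pratt61}
Pratt, J.~W. (1961). Length of confidence intervals. \emph{Journal of the
American Statistical Association} 56, 549--567.

\bibitem[Robins et~al.(2009)]{robins09}
Robins, J., E.~Tchetgen Tchetgen, L.~Li and A.~van der Vaart (2009).
Semiparametric minimax rates. \emph{Electronic Journal of Statistics} 3,
1305--1321.

\bibitem[Samorodnitsky(2020)]{sam20}
Samorodnitsky, A. (2020). An upper bound on $\ell_q$ norms of noisy functions.
\emph{IEEE Transactions on Information Theory} 66, 742--748.

\bibitem[Tan and Syrgkanis(2026)]{tan26}
Tan, J. and V.~Syrgkanis (2026). CausalSmith: A formally grounded,
self-improving agentic framework for automated research in causal inference.
arXiv:2607.22511.

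\bibitem[von Bahr and Esseen(1965)]{vbe65}
von Bahr, B. and C.-G. Esseen (1965). Inequalities for the $r$th absolute moment
of a sum of random variables, $1\le r\le2$. \emph{Annals of Mathematical
Statistics} 36, 299--303.

\bibitem[Zeng et~al.(2024)]{zeng24}
Zeng, Z., S.~Balakrishnan, Y.~Han and E.~H. Kennedy (2024). Causal inference
with high-dimensional discrete covariates. arXiv:2405.00118.

\end{thebibliography}

\end{document}
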